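\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,latexsym}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\vcd}{\mathrm{VCDIM}}
\newcommand{\qed}{\hfill$\Box$}
\newcommand{\dia}{\hfill$\diamond$}

\begin{document}

\title{An Elementary Proof of the Entropy Bound on the\\
VC-Dimension of Polynomial Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the bounds of Vidyasagar and Rojas
\cite{VR01} on connected components and VC-dimension for neural networks with
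polynomial activation functions. It uses only interpolation and the vanishing
of the gradient at a minimum. It also improves the constant in the
VC-dimension bound and corrects an intermediate estimate.
\end{abstract}

\section{Introduction}\label{sec:1}

This note concerns layered networks whose neurons compute polynomials. The
output of such a network has different degrees in the weights of different
layers. The VC-dimension bound of Goldberg and Jerrum \cite{GJ95} sees only
the total degree. Vidyasagar and Rojas \cite{VR01} lowered it by a relative
entropy term, which compares the way the weights and the degrees are shared
among the layers. Their argument is brief because it quotes two substantial
theorems, one of Karpinski and Macintyre \cite{KM97} and one of Rojas
\cite{Rojas00}. Behind these stand Sard's theorem, perturbation to general
position, and Bernstein's count of complex roots.

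Here we prove the result from first principles. We write down a polynomial map
under which {\em every} point of an open set has a separate preimage for each
way the network can label a sample. A comparison of dimensions then limits the
number of preimages. The same comparison, applied to a second map, bounds the
number of connected components. No equations have to be put in general
position, no critical point has to be nondegenerate, and no form of B\'ezout's
theorem is quoted.

Section \ref{sec:2} recalls the earlier proofs and the ideas we borrow from
them. Section \ref{sec:3} does the counting, and the main result is Theorem
\ref{thm:main} of Section \ref{sec:4}. One intermediate inequality of
\cite[Theorem 4]{VR01} is false as printed. We prove a corrected form, and give
a counterexample to the printed one.

\section{Known Results}\label{sec:2}

\begin{definition}
A family $\Phi$ of $\{0,1\}$-valued functions {\bf shatters} a set of $m$
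points if it has $2^m$ different restrictions to that set. Its
{\bf VC-dimension} $\vcd(\Phi)$ is the supremum of the sizes of the sets it
shatters. \dia
\end{definition}

Let $y(\w,\x)$ be a polynomial in a weight vector $\w\in\R^k$ and an input
$\x$. Let $\Phi$ consist of the indicator functions of the sets
$\{\x : y(\w,\x)\geq0\}$, one for each $\w$. Write $B$ for the largest number
of connected components of a set
\begin{equation}\label{eq:B}
\{\w\in\R^k : y(\w,\x_j)=c_j \text{ for } j=1,\ldots,r\},
\end{equation}
over all $r\leq k$, inputs $\x_j$ and real numbers $c_j$. Throughout, $\lg$ is
the logarithm to base $2$.

The proof in \cite{VR01} combines the inequality
$\vcd(\Phi)\leq2\lg B+2k\lg(2e)$ of \cite{KM97} with the bound on $B$ by the
volume of a Newton polytope in \cite{Rojas00}. This follows the plan of Warren
\cite{Warren68}, which is also the textbook route \cite{AB99}. The
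hypersurfaces are moved into general position, the regions between them are
charged to components of their intersections, each intersection is replaced by
a smooth compact set, and critical points on that set are bounded by a count
of complex roots.

A second route is closer to ours. Each region cut out by polynomials $p_j$
contains a critical point of $\sum_j s_j\ln|p_j|$, where $s_j>0$, once a term
is added to control the behavior at infinity. Catanese, Ho\c{s}ten, Khetan and
Sturmfels \cite{CHKS06} used this idea for bounded regions, and Breiding,
Sturmfels and Wang \cite{BSW24} and Reinke and Wang \cite{RW24} used it for all
regions. In those papers the count of critical points rests on Chern classes
or on Euler characteristics of complex varieties.

We take the logarithmic function from this second route, and write its critical
equations in the primal--dual form familiar from barrier methods \cite{FM68}.
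Treating multipliers as an extra block of variables of degree one is a known
device; see Safey El Din and Tr\'ebuchet \cite{ST06}. For components we use the
perturbed sum of squares of Milnor \cite{Milnor64}, and count them through
fibers of a gradient map, as Solymosi and Tao do in \cite[Appendix]{ST12}.
Lemma \ref{lem:pre} below is a weak form of the multihomogeneous B\'ezout
inequality. Proofs of such inequalities by counting dimensions appear in
Khovanskii \cite{Kh92} and Wooley \cite{Wooley96}, and R\'onyai, Babai and
Ganapathy \cite{RBG01} count zero patterns by linear independence.

The point of this note, which we have not found in the literature, is that the
weak form suffices. When the parameters of the function being minimized are
left free, they fill an open set, and interpolation on that set does all the
counting. None of the results cited in this section is assumed below.

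\section{Upper Bounds on the Number of Sign Patterns and Connected Components}
\label{sec:3}

Suppose the variables are divided into blocks of sizes $n_1,\ldots,n_b$. A
polynomial has {\em multidegree at most} $(\delta_1,\ldots,\delta_b)$ if, for
each $i$, its total degree in block $i$ is at most $\delta_i$. Counting
monomials shows that these polynomials form a vector space of dimension
$\prod_i\binom{\delta_i+n_i}{n_i}$. Put $n=\sum_i n_i$.

\begin{lemma}\label{lem:pre}
Let $G:\R^n\to\R^n$ be a polynomial map whose coordinates have multidegree at
most $(\delta_1,\ldots,\delta_b)$, and let $\nu$ be a positive integer. If
every point of a nonempty open set $U$ has at least $\nu$ preimages, then
\[
\nu\leq n!\prod_{i=1}^b\frac{\delta_i^{n_i}}{n_i!}.
\]
\end{lemma}

\noindent{\bf Proof:}
Fix a positive integer $t$. No nonzero polynomial vanishes on all of $U$, so
the evaluations at points of $U$ span the dual of the space of polynomials of
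total degree at most $t$. Extract a basis and take its dual basis. This gives a
set $A\subset U$ of $\binom{t+n}{n}$ points and, for each $a\in A$, a
polynomial $L_a$ of degree at most $t$ that is $1$ at $a$ and $0$ on the rest
of $A$.

Choose $\nu$ preimages of each point of $A$, and let $S$ be the set of all
chosen points. For $q\in S$, let $h_q$ be a product of $\nu-1$ affine functions
that is $1$ at $q$ and $0$ at the other chosen preimages of $G(q)$. Then
$h_q\cdot(L_{G(q)}\circ G)$ is $1$ at $q$ and $0$ on the rest of $S$. These
$|S|$ polynomials are therefore linearly independent. Their degree in block $i$
is at most $t\delta_i+\nu$, so
\[
\nu\binom{t+n}{n}\leq\prod_{i=1}^b\binom{t\delta_i+\nu+n_i}{n_i}.
\]
Divide by $t^n$ and let $t\to\infty$. \qed

\medskip
From now on $\w\in\R^k$ is divided into blocks of sizes $k_1,\ldots,k_l$, the
numbers $d_1,\ldots,d_l$ are positive integers, and
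\[
M:=k!\prod_{i=1}^l\frac{d_i^{k_i}}{k_i!}\geq1.
\]

\begin{lemma}\label{lem:sign}
Let $p_1(\w),\ldots,p_m(\w)$ have multidegree at most $(d_1,\ldots,d_l)$. Then
at most $\binom{m+k}{k}M$ of the sets
\[
C_\sigma:=\{\w : \sigma_jp_j(\w)>0 \text{ for all } j\},
\qquad\sigma\in\{-1,1\}^m,
\]
are nonempty.
\end{lemma}

\noindent{\bf Proof:}
Add a block of variables $\z=(z_1,\ldots,z_m)$, and define
$G:\R^{k+m}\to\R^{k+m}$ by
\[
G(\w,\z):=\Bigl(\w-\sum_{j=1}^m z_j\nabla p_j(\w),\;
z_1p_1(\w),\ldots,z_mp_m(\w)\Bigr).
\]
Its coordinates have multidegree at most $(d_1,\ldots,d_l,1)$. Take any
$(\ba,\bs)$ in $U:=\R^k\times(0,\infty)^m$. On a nonempty $C_\sigma$, the
function
\[
\tfrac12\|\w-\ba\|^2-\sum_{j=1}^m s_j\ln|p_j(\w)|
\]
tends to $+\infty$ at the boundary, where some $p_j$ vanishes, and also as
$\|\w\|\to\infty$. So it attains a minimum at some $\w$ in the open set
$C_\sigma$. With $z_j:=s_j/p_j(\w)$, the vanishing of its gradient there gives
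$G(\w,\z)=(\ba,\bs)$. The sets $C_\sigma$ are disjoint, so each nonempty one
supplies a different preimage of $(\ba,\bs)$. By Lemma \ref{lem:pre}, their
number is at most
$\frac{(k+m)!}{m!}\prod_i d_i^{k_i}/k_i!=\binom{m+k}{k}M$. \qed

\medskip
These two lemmas are all that the VC-dimension bound requires. The next one
gives the bound on $B$.

\begin{lemma}\label{lem:comp}
Let $p_1(\w),\ldots,p_r(\w)$ have multidegree at most $(d_1,\ldots,d_l)$. Then
their common zero set $Z\subseteq\R^k$ has at most $2^kM$ connected components.
\end{lemma}

\noindent{\bf Proof:}
Suppose $Z$ has at least $\nu\geq1$ components. By repeatedly splitting a
disconnected piece, partition $Z$ into $\nu$ nonempty closed sets. Enclose them
in disjoint open sets $O_1,\ldots,O_\nu$. The boundaries $\partial O_j$ miss
$Z$, so $F:=p_1^2+\cdots+p_r^2$ is positive on them. Pick points
$\bb_j\in Z\cap O_j$ and a number $R>1+\max_j\|\bb_j\|$. By compactness there
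is $\lambda>0$ such that $\lambda F(\w)\geq R^2$ whenever
$\w\in\bigcup_j\partial O_j$ and $\|\w\|\leq R+1$.

For any $\ba$ with $\|\ba\|<1$, the function $\|\w-\ba\|^2+\lambda F(\w)$ is
less than $R^2$ at $\bb_j$, is at least $R^2$ on all of $\partial O_j$, and
tends to $+\infty$ as $\|\w\|\to\infty$. Its minimum over the closure of $O_j$
is thus attained at a point of $O_j$, and there
\[
G(\w):=\w+\tfrac{\lambda}{2}\nabla F(\w)=\ba.
\]
Hence every point of the open unit ball has at least $\nu$ preimages under $G$.
The coordinates of $G$ have multidegree at most $(2d_1,\ldots,2d_l)$, so Lemma
\ref{lem:pre} gives $\nu\leq2^kM$. \qed

\section{Upper Bound on the VC-Dimension}\label{sec:4}

The networks are those of \cite{VR01}. Level $i$, for $1\leq i\leq l$, has its
own weight vector $\w_i\in\R^{k_i}$, and $\w=(\w_1,\ldots,\w_l)$ has
$k=\sum_ik_i$ entries. A neuron at level $i$ computes a polynomial of degree at
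most $\alpha_i$ in $\w_i$ and at most $\beta_i$ in the outputs of level $i-1$.
The outputs of level $0$ are the entries of the input $\x$. Level $l$ has one
neuron, with output $y(\w,\x)$, and the network answers $1$ exactly when
$y(\w,\x)\geq0$. This defines $\Phi$ and $B$ as in Section \ref{sec:2}. Put
\[
d_i:=\alpha_i\prod_{j=i+1}^l\beta_j,\qquad d:=\sum_{i=1}^ld_i,\qquad
v_i:=\frac{k_i}{k},\qquad u_i:=\frac{d_i}{d},
\]
and let
\[
H(\bv|\bu):=\sum_{i=1}^lv_i\lg\frac{v_i}{u_i}
\]
be the relative entropy. A level with $k_i=0$ contributes no block of
variables, and is left out of $H$ and of the products below. For the other
levels we take $d_i\geq1$, as is necessary for $H$ to be finite.

\begin{theorem}\label{thm:main}
Every such network satisfies
\begin{align}
B&\leq2^kk!\prod_{i=1}^l\frac{d_i^{k_i}}{k_i!}\label{eq:41}\\
&\leq(2d)^k\,2^{-kH(\bv|\bu)},\label{eq:42}
\end{align}
and
\begin{equation}\label{eq:43}
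\vcd(\Phi)\leq2k\bigl(\lg(4d)-H(\bv|\bu)\bigr).
\end{equation}
\end{theorem}

\noindent{\bf Remark 1}
Inequality (\ref{eq:41}) is the first assertion of \cite[Theorem 4]{VR01}.
The VC-dimension bound there has $4ed$ where (\ref{eq:43}) has $4d$, and it
assumes that every $k_i\geq2$. \dia

\medskip
\noindent{\bf Remark 2}
In \cite{VR01}, the right side of (\ref{eq:42}) carries an extra factor
$e^{-7k/8}$ when every $k_i\geq2$. With that factor it is not an upper bound on
$B$. Take $l=1$, so that $H=0$, take $k\geq2$, and let
\[
y(\w,\x)=\sum_{j=1}^kx_j(w_j-1)(w_j-2)\cdots(w_j-d).
\]
With the standard basis vectors as inputs and all $c_j=0$, the set
(\ref{eq:B}) is $\{1,\ldots,d\}^k$, and the Jacobian of its equations is
nonsingular at each of these points. So $B\geq d^k>(2d/e^{7/8})^k$, even if
only regular values are allowed in the definition of $B$. The slip lies in the
application of Stirling's estimate
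$e^{7/8}<t!/\bigl((t/e)^t\sqrt t\,\bigr)<e$, valid for integers $t\geq2$.
Inserted in (\ref{eq:ratio}) below, it gives the extra factor
$e^{1-7l/8}\sqrt{k/(k_1\cdots k_l)}$, with $l$ rather than $k$ in the
exponent. \dia

\medskip
\noindent{\bf Proof of Theorem \ref{thm:main}:}
The weights $\w_i$ first enter at level $i$, with degree at most $\alpha_i$.
Each later level $j$ multiplies that degree by at most $\beta_j$. So for every
$\x$, the polynomial $y(\cdot,\x)$ has multidegree at most $(d_1,\ldots,d_l)$,
and Lemma \ref{lem:comp} gives (\ref{eq:41}).

Put $D:=d\,2^{-H(\bv|\bu)}$, so that $D^k=\prod_i(d_i/v_i)^{k_i}$. By the
multinomial theorem,
\begin{equation}\label{eq:ratio}
\frac{M}{D^k}=\frac{k!}{k_1!\cdots k_l!}\,v_1^{k_1}\cdots v_l^{k_l}
\leq(v_1+\cdots+v_l)^k=1.
\end{equation}
This is (\ref{eq:42}).

Finally, suppose $\x_1,\ldots,\x_m$ are shattered, and fix one weight vector
for each of the $2^m$ labelings. Choose $\varepsilon>0$ so small that, at these
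weight vectors, every negative value $y(\w,\x_j)$ is below $-\varepsilon$. For
the polynomials $p_j:=y(\cdot,\x_j)+\varepsilon$, all $2^m$ sets $C_\sigma$ are
then nonempty. The binomial theorem gives
$\binom{m+k}{k}(3/4)^m(1/4)^k\leq1$. Together with Lemma \ref{lem:sign} and
(\ref{eq:ratio}), this yields
\[
2^m\leq\binom{m+k}{k}M\leq(4/3)^m(4D)^k.
\]
Therefore
\begin{equation}\label{eq:last}
2^{m/2}\leq(3/2)^m\leq(4D)^k,
\end{equation}
and (\ref{eq:43}) follows on taking logarithms. \qed

\section{Numerical Example}\label{sec:5}

The two-level network in \cite[Section 5]{VR01} has $k_1=50$, $k_2=20$,
$d_1=3$ and $d_2=1$. Hence
\[
\bv=(5/7,\,2/7),\qquad\bu=(3/4,\,1/4),\qquad H(\bv|\bu)\approx0.00476.
\]
(The larger entropy reported there comes from interchanging the entries of
$\bu$.) For this network the theorem of \cite{VR01} gives
$\vcd(\Phi)\leq761$. Inequality (\ref{eq:43}) gives $559$, and the second
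inequality of (\ref{eq:last}) gives $478$.

\section{Conclusions}\label{sec:6}

Both the component bound and the VC-dimension bound of \cite{VR01} follow from
one interpolation lemma, and the second does not need the first. The network
enters only through its multidegree. In particular, Lemma \ref{lem:sign} with a
single block gives an elementary proof of a bound of Warren's type: $m$ real
polynomials of degree at most $d$ in $k$ variables, with $d\geq1$, have at most
$\binom{m+k}{k}d^k$ strict sign patterns.

\begin{thebibliography}{99}

\bibitem{AB99} M.~Anthony and P.~L.~Bartlett, {\em Neural Network Learning:
Theoretical Foundations}, Cambridge University Press, 1999.

\bibitem{BSW24} P.~Breiding, B.~Sturmfels and K.~Wang, ``Computing arrangements
of hypersurfaces,'' arXiv:2409.09622.

\bibitem{CHKS06} F.~Catanese, S.~Ho\c{s}ten, A.~Khetan and B.~Sturmfels, ``The
maximum likelihood degree,'' {\em Amer. J. Math.}, 128, 671--697, 2006.

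\bibitem{FM68} A.~V.~Fiacco and G.~P.~McCormick, {\em Nonlinear Programming:
Sequential Unconstrained Minimization Techniques}, Wiley, 1968.

\bibitem{GJ95} P.~Goldberg and M.~Jerrum, ``Bounding the Vapnik--Chervonenkis
dimension of concept classes parameterized by real numbers,'' {\em Machine
Learning}, 18, 131--148, 1995.

\bibitem{KM97} M.~Karpinski and A.~Macintyre, ``Polynomial bounds for VC
dimension of sigmoidal and general Pfaffian neural networks,'' {\em J. Comput.
System Sci.}, 54, 169--176, 1997.

\bibitem{Kh92} A.~G.~Khovanskii, ``Newton polyhedron, Hilbert polynomial, and
sums of finite sets,'' {\em Funct. Anal. Appl.}, 26, 276--281, 1992.

\bibitem{Milnor64} J.~Milnor, ``On the Betti numbers of real varieties,''
{\em Proc. Amer. Math. Soc.}, 15, 275--280, 1964.

\bibitem{RW24} B.~Reinke and K.~Wang, ``Hypersurface arrangements with generic
hypersurfaces added,'' arXiv:2412.20869.

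\bibitem{Rojas00} J.~M.~Rojas, ``Some speed-ups and speed limits for real
algebraic geometry,'' {\em J. Complexity}, 16, 552--571, 2000.

\bibitem{RBG01} L.~R\'onyai, L.~Babai and M.~K.~Ganapathy, ``On the number of
zero-patterns of a sequence of polynomials,'' {\em J. Amer. Math. Soc.}, 14,
717--735, 2001.

\bibitem{ST06} M.~Safey El Din and P.~Tr\'ebuchet, ``Strong bi-homogeneous
B\'ezout theorem and its use in effective real algebraic geometry,''
arXiv:cs/0610051.

\bibitem{ST12} J.~Solymosi and T.~Tao, ``An incidence theorem in higher
dimensions,'' {\em Discrete Comput. Geom.}, 48, 255--280, 2012.

\bibitem{VR01} M.~Vidyasagar and J.~M.~Rojas, ``An improved bound on the
VC-dimension of neural networks with polynomial activation functions,''
arXiv:math/0112208, 2001.

\bibitem{Warren68} H.~E.~Warren, ``Lower bounds for approximation by nonlinear
manifolds,'' {\em Trans. Amer. Math. Soc.}, 133, 167--178, 1968.

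\bibitem{Wooley96} T.~D.~Wooley, ``A note on simultaneous congruences,''
{\em J. Number Theory}, 58, 288--297, 1996.

\end{thebibliography}

\end{document}
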